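\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.4cm]{geometry}

\newcommand{\bs}{\boldsymbol}
\newcommand{\vb}{\vspace{3.2mm}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\Gap}{\textup{\textsc{Loss}}_\varepsilon}
\newcommand{\Sample}{\textup{\textsc{Sample}}}
\newcommand{\served}{\textup{\texttt{served}}}
\newcommand{\lost}{\textup{\texttt{lost}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Hardness of the loss ratio in infinite-server networks]{The loss ratio of an infinite-server network\\ with independent failures and rerouting\\ is PSPACE-hard to approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fiems, Mandjes and Patch showed that the mean queue lengths in a network of infinite-server queues with multiplicative transitions solve a system of linear equations. For $N$ stations that fail and are repaired independently, this system has more than $2^N$ unknowns. We prove lower bounds for every method of evaluation. If clients displaced by a failure can be rerouted, then it is PSPACE-complete to distinguish networks that lose at most $1\%$ of their clients from networks that lose at least $99\%$, even if all stations have the same availability. With failures on at most $k$ time scales, the problem is still hard for the $k$-th level of the polynomial hierarchy. Under the exponential time hypothesis, the exponential dependence on $N$ cannot be avoided. Rates are written in binary, and those of the hard instances differ widely in magnitude. For retrial networks without rerouting, we show that computing the loss ratio to polynomially many binary digits is \#P-hard.

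\vb

\noindent
{\sc Keywords.} Infinite-server networks $\circ$ multiplicative transitions $\circ$ unreliable stations $\circ$ rerouting $\circ$ loss ratio $\circ$ computational complexity
\end{abstract}

\maketitle

\section{Introduction}

Networks of infinite-server queues are among the most tractable models in queueing theory. Clients do not delay each other, so the mean queue lengths can be found by following a single client. Fiems, Mandjes and Patch \cite{FMP} showed that the means still satisfy linear equations when the rates depend on a Markovian environment, and when jumps of the environment move, remove or copy the entire contents of queues. They call such jumps {\it multiplicative transitions}.

The applications in \cite{FMP} concern resources that break down and are repaired independently. The environment then records which resources are up. A retrial network with $N$ stations, for example, is specified by $O(N^2)$ rates, but its means are obtained from a linear system of dimension $2N\cdot 2^N$. There are reasons to hope for something much better. The environment consists of independent two-state chains, no client can influence it, and a client observes only the station at which it is located. In addition, a rough estimate of the fraction of lost clients is often all that a designer needs.

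\vb

{\it Scope, object of study.} This paper asks how far the evaluation method of \cite{FMP} can be improved. We work with a special case of the general model of that paper. Each station has a service queue and an orbit. The orbit collects the clients who are in service when the station fails, and those who arrive while it is down. From the orbit a client may retry, give up, or be rerouted to another station. Without the last option this is exactly the retrial network of \cite[Section 3.1]{FMP}. The quantity of interest is the {\it loss ratio} $\ell$, the long-run fraction of clients who give up. All rates are rational and written in binary.

\vb

{\it Contributions.} (i)~For every fixed $\varepsilon\in(0,\frac12)$, it is PSPACE-complete to distinguish $\ell\leqslant\varepsilon$ from $\ell\geqslant1-\varepsilon$ (Theorem \ref{T1}). Unless ${\rm P}={\rm PSPACE}$, no polynomial-time algorithm can therefore guarantee an additive error bounded away from $\frac12$, which is the guarantee of the constant estimate $\frac12$. This remains true if all stations are up for the same prescribed fraction of time, say $99.9\%$.

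(ii)~If the failure processes run on at most $k$ time scales, the same problem is hard for the $k$-th level of the polynomial hierarchy (Theorem \ref{T2}). In particular, it is NP-hard when all stations have identical failure and repair rates.

(iii)~Under the exponential time hypothesis, the problem cannot be solved in time $2^{o(N)}$ times a polynomial in the input length (Theorem \ref{T3}). Under this hypothesis the method of \cite{FMP} is thus optimal up to the constant in the exponent, even among methods that give only a crude estimate.

These three results use rerouting, and they use rates whose ratios are exponentially large. For the retrial network without rerouting we prove a weaker statement: evaluation to high precision is \#P-hard, and obeys the same conditional lower bound on the running time (Proposition \ref{P3}).

The difficulty in the proofs is that a client has no memory and cannot write anything down. Once it enters a station to learn its status, it no longer knows where it came from. We show that the client can nevertheless evaluate Boolean functions of the environment, by letting quickly varying stations guess the statuses and then checking the guesses. It can also run a recursion whose stack is held by slowly varying stations, although all it can do to that stack is wait until part of it has been randomized.

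\vb

{\it Literature.} Jackson networks with unreliable nodes have product-form distributions under special rerouting schemes \cite{KDO,SD}. Infinite-server queues connected by failing links are studied in \cite{MSB}. A single client in such a network is related to the random walk on dynamical percolation \cite{PSS}.

For static independent failures, exact network reliability is \#P-hard \cite{VA}, but an additive approximation is obtained simply by sampling. The same holds for the approximation of our loss probability if the statuses are frozen, however widely the rates differ: one samples the statuses and solves a linear system of dimension at most $2N$. The complexity of verifying rerouting rules against static worst-case failures is studied in \cite{BE}. For independently evolving links, Akrida et al.\ \cite{AK} prove \#P-hardness of computing certain expected arrival times exactly.

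The stronger hardness results known to us rely on ingredients that are absent here. Papadimitriou's PSPACE-hardness of dynamic graph reliability \cite{PA} concerns the optimal strategy of a traveller. The PSPACE-completeness of evaluating looping plans \cite{LGM} concerns processes that update their own state variables. Gamarnik's undecidability results \cite{GA} use transitions that depend on which queues are empty. We are not aware of an earlier hardness-of-approximation result for uncontrolled, non-interacting clients and independent autonomous failures.

Several devices in the proofs have precedents. Repeating an experiment that rarely gives any outcome, so that only ratios of small probabilities matter, goes back to Freivalds \cite{FR} and Condon and Lipton \cite{CL}; see \cite{RO} for an exposition. Our recursion is a form of nested rejection sampling, cf.\ \cite{SG}, and its individual steps are variants of the Bernoulli race \cite{DU}. Restoring a noisy signal after each gate is von Neumann's idea \cite{VN}.

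\vb

{\it Organization.} Section \ref{S2} defines the model, gives the upper bounds, and shows how a network can execute a recursive sampling procedure. Section \ref{S3} derives the lower bounds. Section \ref{S4} discusses their limits and lists open questions.

\section{Analysis}\label{S2}

After introducing the model and the upper bounds, we proceed in three steps. A network can imitate a discrete {\it routing scheme}, a routing scheme can imitate a {\it resampling policy}, and a resampling policy can execute a {\it nested sampler}.

\subsection{Model}
There are $N$ stations, which alternate independently between being up and down. The up-times and down-times of station $n$ are exponential with rates $\gamma_n^{\rm(u)}>0$ and $\gamma_n^{\rm(d)}>0$. We call
\[
\Gamma_n:=\gamma_n^{\rm(u)}+\gamma_n^{\rm(d)}\qquad\text{and}\qquad a_n:=\gamma_n^{\rm(d)}/\Gamma_n
\]
its {\it time scale} and its {\it availability}. Equivalently, station $n$ has a Poisson clock of rate $\Gamma_n$, and at each ring its status is redrawn, becoming `up' with probability $a_n$. The number of time scales of the network is the number of distinct values among the $\Gamma_n$.

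Each station has two infinite-server queues, the {\it service queue} and the {\it orbit}. The dynamics are as follows, all rates being nonnegative.
\begin{itemize}
\item[$\circ$] A client sent to station $n$ joins the service queue if the station is up, and the orbit otherwise. External clients are sent to station $n$ according to a Poisson process of rate $\lambda_n$, where $\lambda:=\sum_n\lambda_n>0$.
\item[$\circ$] Each client in service queue $n$ is sent to station $n'$ at rate $\mu_{nn'}$, and leaves the network {\it served} at rate $\mu_{n0}$.
\item[$\circ$] Each client in orbit $n$ is sent to station $n'$ at rate $\nu_{nn'}$, and leaves the network {\it lost} at rate $\nu_{n0}$.
\item[$\circ$] When a station fails, all clients in its service queue move to its orbit. A repair moves no clients.
\end{itemize}
This is an instance of the model of \cite[Section 2.1]{FMP}, with $2N$ queues and $2^N$ environment states; the last item describes the multiplicative transitions. If $\nu_{nn'}=0$ for all $n'\notin\{0,n\}$, we speak of a {\it retrial network}. It is the model of \cite[Section 3.1]{FMP}, with retrial rates $\nu_{nn}$ and renege rates $\nu_{n0}$.

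\subsection{Evaluation of the loss ratio}
The queue occupied by a tagged client and the statuses of all stations together form a Markov chain on $2N\cdot2^N$ states, which is killed when the client leaves. Let $G$ be its subgenerator. We call the network {\it open} if the client can eventually leave from every state, or equivalently, if all eigenvalues of $G$ have negative real part. Since $G^{\rm T}$ is the matrix ${\mathscr M}+{\mathscr A}$ of \cite{FMP}, this is the stability condition of \cite[Prop.\ 3]{FMP}.

Let ${\bs\alpha}$ be the initial distribution of this chain: the statuses are stationary, and the client is sent to station $n$ with probability $\lambda_n/\lambda$. Let ${\bs\nu}$ be the vector of loss rates of the states. By \cite[Section 2.3]{FMP}, the vector of stationary means of an open network is $-\lambda(G^{\rm T})^{-1}{\bs\alpha}$. The loss ratio is the stationary rate of losses divided by $\lambda$, so that
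\begin{equation}\label{loss}
\ell=-{\bs\alpha}^{\rm T}G^{-1}{\bs\nu}=\PP(\text{the tagged client is lost}).
\end{equation}

For fixed $\varepsilon\in(0,\frac12)$ we consider the following problem.
\begin{quote}
$\Gap$: given the rates of an open network for which $\ell\leqslant\varepsilon$ or $\ell\geqslant1-\varepsilon$, decide which of the two holds.
\end{quote}
The rates are fractions of binary integers, and $L$ denotes the length of the input. Hardness of $\Gap$ always refers to polynomial-time many-one reductions whose outputs satisfy the stated promise.

\begin{proposition}\label{P1}
The loss ratio of an open network can be computed exactly in time $2^{O(N)}L^{O(1)}$. Moreover, $\Gap$ is in {\rm PSPACE}.
\end{proposition}

\begin{proof}
The first claim follows by solving the rational linear system in \eqref{loss}. For the second, note that
\[
\ell-\tfrac12=\frac1{\det G}\,\det\begin{pmatrix}G&{\bs\nu}\\{\bs\alpha}^{\rm T}&-\frac12\end{pmatrix}.
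\]
The entries of both matrices have a common denominator of polynomial length, and each entry can be computed from its indices in polynomial time. The determinant of an integer matrix can be computed in working space polylogarithmic in the length of its description \cite{BER,BOR}. We recompute each entry whenever it is needed, and so obtain the signs of both determinants in space polynomial in $L$.
\end{proof}

From now on a rational $a\in(0,1)$ is fixed, and $\beta\in(0,\frac12)$ denotes a rational error tolerance. In statements about polynomial time, all numerical parameters are given in binary.

\subsection{Separation of time scales}\label{scales}
A {\it routing scheme} of depth $d$ moves a token in discrete steps over a finite set of nodes, beginning at a start node. Two nodes, $\served$ and $\lost$, are terminal. Every other node is of one of three types.
\begin{itemize}
\item[$\circ$] A {\it switch} has a level in $\{1,\ldots,d\}$ and owns a bit. Whenever the bit is drawn, it equals $1$ with a given rational probability in $(0,1)$. The switch sends the token to one of two successors, according to the current value of its bit.
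\item[$\circ$] A {\it coin} sends the token to one of two successors with given rational probabilities, independently at each visit.
\item[$\circ$] A {\it pause} has a level $j\in\{1,\ldots,d\}$. It redraws the bits of all switches of level at least $j$, and sends the token to a fixed successor.
\end{itemize}
All bits are drawn at the start, and all draws are independent. Note that each bit is consulted at one node only.

In a network, a pause of level $j$ can be realized by a stay that is long for the stations of level at least $j$ and short for the others. The next lemma makes this precise.

\begin{lemma}\label{L1}
Given a routing scheme of depth $d$ with $N$ nodes, an integer $T\geqslant1$, and $\beta$, one can construct in polynomial time an open network with at most $d$ time scales such that, for $w\in\{\served,\lost\}$,
\[
\PP(\text{the tagged client leaves as }w)\geqslant\PP(\text{the token reaches $w$ within $T$ steps})-2\beta .
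\]
One can require either that the network has $N$ stations, or that all its stations have availability $a$.
\end{lemma}

\begin{proof}
We first construct a network with one station per node, and with error $\beta$. Put $B:=\lceil3NT/\beta\rceil$. The station of a switch of level $j$ has time scale $B^{2j}$, and its availability is the probability that the bit equals $1$. We identify `up' with $1$. All other stations have time scale $B^2$ and availability $a$. External clients arrive at the start node only, at rate $1$.

For a non-terminal node $n$ put $r_n:=B^{2j(n)-1}$, where $j(n)$ is the level of $n$ if $n$ is a pause, and $j(n):=d+1$ otherwise. Set $\mu_{n0}=\nu_{n0}=1$. At a switch, clients are sent at rate $r_n$ from the service queue to the successor for bit $1$, and from the orbit to the successor for bit $0$. At a coin or a pause, both $\mu_{nn'}$ and $\nu_{nn'}$ equal $r_n$ times the probability that the token moves to $n'$. At $n=\served$ set $\mu_{n0}=\nu_{nn}=1$, and at $n=\lost$ set $\nu_{n0}=1$. All remaining rates are zero. A client who reaches a terminal station $w$ leaves as $w$ almost surely, and all other stations have a direct exit from both queues. The network is therefore open.

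Consider a stay of the tagged client at a non-terminal station $n$. Both queues have total rate $r_n+1$, so the stay is exponential with this rate, independently of the environment. Call the stay {\it regular} if it does not end with a departure from the network, no clock of a switch of level below $j(n)$ rings during it, and every clock of a switch of level at least $j(n)$ does ring. A departure has probability at most $1/B$. For a switch of level $j$, the probability of violating its requirement is
\[
\frac{B^{2j}}{B^{2j}+r_n+1}\leqslant\frac1B\quad\text{if }j<j(n),
\qquad
\frac{r_n+1}{B^{2j}+r_n+1}\leqslant\frac2B\quad\text{if }j\geqslant j(n).
\]
Whatever the past, the stay is thus irregular with probability at most $3N/B$.

Regularity does not involve the values drawn at the rings, nor the choice made at a coin. Given a regular stay, the next station and the new statuses of the switches are therefore distributed exactly as after one step of the scheme. The initial distributions agree as well. Hence the client and the token can be coupled for $T$ steps, or until they reach a terminal node, except on an event of probability at most $3NT/B\leqslant\beta$.

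To make all availabilities equal, we modify the scheme beforehand. Put $\underline a:=\min\{a,1-a\}$, and let $q$ be the least integer with $N(T+1)(1-\underline a)^q\leqslant\beta$. Replace a switch with probability $p$ and successors $u^0,u^1$ by a chain of $q$ switches of the same level, each with probability $a$. At each of them, a bit value of probability $\underline a$ makes the token leave the chain, and the other value passes it on. The last switch passes it on to $u^0$. The exits are chosen recursively from $t_0:=p$. If $t_{i-1}\geqslant\underline a$, the $i$-th exit leads to $u^1$ and $t_i:=(t_{i-1}-\underline a)/(1-\underline a)$. Otherwise it leads to $u^0$ and $t_i:=t_{i-1}/(1-\underline a)$. By induction, $t_i\in[0,1]$ and
\[
p=\PP(\text{the token leaves for $u^1$ at one of the first $i$ switches})+(1-\underline a)^i\,t_i .
\]
The chain thus acts as a single switch whose probability is within $(1-\underline a)^q$ of $p$. At most $N(T+1)$ bits are drawn up to step $T$ of the original scheme, so the replacement costs at most $\beta$ in probability. Each step becomes at most $q$ steps. Now apply the first construction with $qT$ in place of $T$.
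\end{proof}

\subsection{Reading the environment}\label{reading}
We next consider an observer who can inspect each bit many times. A {\it resampling policy} of depth $d$ has bits $x_1,\ldots,x_K$. Bit $x_v$ has a level in $\{1,\ldots,d\}$, and a rational probability $p_v\in(0,1)$ of being drawn as $1$. The {\it actions} are $1,\ldots,d$ and the two {\it verdicts} $\served$ and $\lost$.

The action $f({\bs x})$ is specified by a layered branching program. It has $W$ vertices, arranged in layers $1,\ldots,m$. Layer $1$ consists of a single root, and the actions form an additional layer $m+1$. Layer $t\leqslant m$ reads a bit $x_{v(t)}$, and each of its vertices $u$ has successors $u^0$ and $u^1$ in layer $t+1$. One finds $f({\bs x})$ by starting at the root and following the successors indicated by the bits read.

The policy first draws all bits independently. It then repeats the following: it evaluates $f({\bs x})$, stops if the result is a verdict, and redraws all bits of level at least $j$ if the result is $j$. Suppose that the expected number of evaluations is at most a given integer $R$. Put
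\[
\eta:=\frac{\beta}{2(m+1)R},\qquad\delta:=\eta^{m+1},
\]
and build the following routing scheme of depth $d$.
\begin{itemize}
\item[$\circ$] For each $j\leqslant d$ there is a pause $P_j$ of level $j$, which leads to the start node. If $u$ is an action, we write $S_u$ for the corresponding pause or terminal node.
\item[$\circ$] For each vertex $u$ in a layer $t\leqslant m$ there are a switch $S_u$ of level $d$, called a {\it selector}, and a coin $C_u$. The bit of $S_u$ is $0$ with probability $\eta$. Bit $0$ leads to $S_{u^0}$, and bit $1$ leads to $C_u$. The coin leads to $S_{u^1}$ with probability $\delta$, and to the node $X_{v(t)}$ otherwise. The start node is the selector of the root.
\item[$\circ$] For each $v$ there is a switch $X_v$ that owns the bit $x_v$ and has its level. Bit $1$ leads to the start node, and bit $0$ leads to $P_d$. If the level is below $d$, the probability of $X_v$ is $p_v$. If the level is $d$, it is the number $p_v'$ defined by
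\begin{equation}\label{tilt}
\frac{p'_v}{1-p'_v}=\eta^{m_v}\frac{p_v}{1-p_v},\qquad m_v:=\#\{t:v(t)=v\}.
\end{equation}
\end{itemize}

The selectors guess the values to be read. A guess $1$ is checked by a detour to $X_{v(t)}$. The token then forgets where it was, but this does no harm: it starts again, and the selectors lead it along the same path. A guess $0$ is not checked. It is so rare, however, that the correct sequence of guesses is by far the most likely among those that pass the checks.

\begin{lemma}\label{L2}
This scheme has $K+2W+d+2$ nodes. With $T:=\lceil2R(2m+2)(\eta\delta)^{-m}/\beta\rceil$, it satisfies, for each verdict $w$,
\[
\PP(\text{the token reaches $w$ within $T$ steps})\geqslant\PP(\text{the policy gives }w)-\beta .
\]
\end{lemma}

\begin{proof}
An {\it attempt} begins at time zero or just after a pause, and lasts until the token reaches a pause or a terminal node. It {\it fails} if its last step is from some $X_v$ to $P_d$. Otherwise it {\it succeeds}, and produces the action at which it ends. Each attempt begins with freshly drawn bits of level $d$, and no bit changes during it. A {\it round} consists of consecutive attempts up to and including a successful one, together with the pauses that follow them. Write ${\bs x}^-$ for the bits of level below $d$. A failure leaves ${\bs x}^-$ unchanged. Given ${\bs x}^-$, a round is therefore a sequence of i.i.d.\ attempts stopped at the first success.

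\vb

{\it A single attempt.} The bits of the selectors determine a path from the root to an action. Let $g_t$ be the bit of the selector on this path in layer $t$. Different layers have different selectors, so $g_1,\ldots,g_m$ are i.i.d., independent of ${\bs x}$, with $\PP(g_t=0)=\eta$. Call the attempt {\it safe} if $g_t\leqslant x_{v(t)}$ for all $t$. Then
\begin{equation}\label{safe}
\PP(\text{safe}\mid{\bs x})=\prod_{v=1}^K\eta^{m_v(1-x_v)}\geqslant\eta^m .
\end{equation}

Each pass from the start node follows the path until it reaches the action or makes a detour. A pass takes at most $2m+1$ steps, including the detour, and reaches the action with probability at least $\delta^m$. In a safe attempt every detour returns to the start node, so a safe attempt succeeds almost surely. In an unsafe attempt there is a $t$ with $g_t=1$ and $x_{v(t)}=0$. To succeed, the token must get past the coin in layer $t$ on its first visit there. An unsafe attempt thus succeeds with probability at most $\delta$.

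\vb

{\it A single round.} Condition on ${\bs x}^-$. By the above and \eqref{safe},
\[
\PP(\text{unsafe}\mid\text{success})\leqslant\delta/\eta^m=\eta .
\]
By \eqref{tilt}, \eqref{safe} and Bayes' rule, given that the attempt is safe, the bits $x_v$ of level $d$ are independent and equal to $1$ with probabilities $p_v$. Given in addition ${\bs x}$, we have $g_t=0$ wherever $x_{v(t)}=0$, while each of the other guesses is wrong with probability $\eta$. The action produced is then $f({\bs x})$ with probability at least $1-m\eta$.

The policy also has fresh bits of level $d$ at each evaluation. We conclude that, for every ${\bs x}^-$, the action of a round and the action of the policy are within total variation distance $(m+1)\eta$.

An attempt and the following pause take at most $(2m+2)\delta^{-m}$ steps in expectation, and an attempt succeeds with probability at least $\eta^m$. By Wald's identity, the expected length of a round is at most $\tau:=(2m+2)(\eta\delta)^{-m}$.

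\vb

{\it The whole run.} Give the scheme and the policy the same initial ${\bs x}^-$, and couple their successive actions maximally. As long as the actions agree, use the same redraws for ${\bs x}^-$. Let $E_i$ be the event that the first $i-1$ actions agree and that none of them is a verdict. On $E_i$ the policy makes an $i$-th evaluation, so $\sum_i\PP(E_i)\leqslant R$. A disagreement therefore occurs with probability at most $R(m+1)\eta=\beta/2$. The total length of the rounds $i$ for which $E_i$ occurs has mean at most $R\tau$, so it exceeds $T$ with probability at most $\beta/2$. Outside these two events, the token reaches the verdict of the policy within $T$ steps.
\end{proof}

\subsection{Recursion}
A {\it nested sampler} of depth $d$ consists of $d$ blocks of fair bits, a 3-CNF formula $\varphi$ in these bits, and $d$ rules. Blocks may be empty. Rule $j$ gives one of the outcomes `return $0$', `return $1$' and `retry'. Its outcome is a function of an input $b\in\{0,1\}$, of at most one specified bit from the blocks $1,\ldots,j$, and of an auxiliary bit $c_j$. The bit $c_j$ is drawn afresh for each use of the rule, with a given rational probability in $(0,1)$.

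The procedure $\Sample(d+1)$ returns the current value of $\varphi$. For $j\leqslant d$, the procedure $\Sample(j)$ repeats the following until the outcome is not `retry':
\begin{quote}
draw block $j$; compute $b:=\Sample(j+1)$; apply rule $j$ to $b$.
\end{quote}
Given the blocks $1,\ldots,j-1$, the iterations of this loop are i.i.d. If each iteration ends the loop with probability at least $\rho_j$, then repeated use of Wald's identity gives
\begin{equation}\label{wald}
\EE\big(\text{number of evaluations of $\varphi$ in }\Sample(1)\big)\leqslant\prod_{j=1}^d\rho_j^{-1}.
\end{equation}

\begin{proposition}\label{P2}
Consider a nested sampler of depth $d$, with $K$ bits in its blocks and $C$ clauses. Given $\beta$ and an integer $R$ that bounds the expected number of evaluations of $\varphi$, one can construct in polynomial time an open network with at most $d$ time scales and
\[
\big|\,\ell-\PP(\Sample(1)=1)\,\big|\leqslant3\beta .
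\]
One can require either that the network has $O(K+C+d^2)$ stations, or that all its stations have availability $a$.
\end{proposition}

\begin{proof}
Between two evaluations of $\varphi$ the recursion does the following. It passes the value of $\varphi$ through the rules $d,d-1,\ldots$, until some rule $j$ says `retry', and then it redraws the blocks $j,\ldots,d$. If no rule says `retry', it stops. Each rule is used at most once in this sweep.

This is a resampling policy. The bits of block $j$ have level $j$, and $c_1,\ldots,c_d$ all have level $d$. The action is the index of the first rule in the sweep that says `retry'. If there is none, it is $\lost$ when rule $1$ returns $1$, and $\served$ when it returns $0$.

A branching program for this action first reads the literals clause by clause. It remembers whether all completed clauses are satisfied, and whether the current one is. It then reads the at most two bits used by each of the rules $d,\ldots,1$. In this part it remembers either the current input and the bit just read, or the index of the rule that has said `retry'. Hence $W=O(C+d^2)$.

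Apply Lemma \ref{L2} and then Lemma \ref{L1}; the numbers $\eta$, $\delta$, $p_v'$ and $T$ have polynomially many binary digits. We obtain $\ell\geqslant\PP(\Sample(1)=1)-3\beta$ and $1-\ell\geqslant\PP(\Sample(1)=0)-3\beta$. Since the sampler stops almost surely, the claim follows.
\end{proof}

\section{Rerouting, few time scales, retrial networks}\label{S3}

We now choose samplers that evaluate quantified Boolean formulas, and afterwards treat retrial networks by a direct argument. In Sections \ref{many} and \ref{few} we fix a rational $\beta\in(0,\varepsilon/4]$. By Proposition \ref{P2}, a sampler that returns a truth value with error probability at most $\beta$ yields a network with $\ell\geqslant1-\varepsilon$ if that value is $1$, and with $\ell\leqslant\varepsilon$ if it is $0$.

\subsection{Networks with rerouting}\label{many}
Let $\varphi$ be a 3-CNF formula in $y_1,\ldots,y_K$, with $K$ even. Define $\Phi_K:=\varphi$ and
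\[
\Phi_{i-1}(y_1,\ldots,y_{i-1}):=\neg\,\exists y_i\;\Phi_i(y_1,\ldots,y_i).
\]
Then $\Phi_0$ is the truth value of $\forall y_1\exists y_2\cdots\forall y_{K-1}\exists y_K\,\varphi$. Deciding it is PSPACE-complete \cite{ST}.

We use two levels of recursion for each quantifier. One computes a noisy version of $\Phi_{i-1}$, and the other restores the accuracy, so that errors do not accumulate. Put $\theta:=\beta/3$ and $\xi:=\theta^2$, and note that $\xi\leqslant1/64$. The depth is $d=2K+1$. Block $1$ is empty. For $i=1,\ldots,K$, block $2i$ consists of a new bit $z_i$, and block $2i+1$ consists of $y_i$. The rules are as follows.
\begin{itemize}
\item[$\circ$] {\it Rule $2i+1$.} If $z_i=1$, return $b$. If $z_i=0$ and $b=1$, return $0$. If $z_i=0$ and $b=0$, return $1$ with probability $\xi$, and otherwise retry.
\item[$\circ$] {\it Rule $2i$.} If $b=0$, retry. If $b=1$ and $z_i=1$, return $0$. If $b=1$ and $z_i=0$, return $1$ with probability $\xi$, and otherwise retry.
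\item[$\circ$] {\it Rule $1$.} If $b=1$, return $1$. If $b=0$, return $0$ with probability $\theta$, and otherwise retry.
\end{itemize}

\begin{theorem}\label{T1}
For every $\varepsilon\in(0,\frac12)$, the problem $\Gap$ is {\rm PSPACE}-complete. For every rational $a\in(0,1)$, it remains so for networks in which all stations have availability $a$.
\end{theorem}

\begin{proof}
Membership was shown in Proposition \ref{P1}. For hardness, let $h_i$ be the probability that $\Sample(2i+2)$ returns $1$, for $i=0,\ldots,K$. It depends on the earlier blocks only through $y_1,\ldots,y_i$. We show by downward induction that these procedures stop almost surely, and that
\begin{equation}\label{inv}
h_i\geqslant\tfrac14\quad\text{if }\Phi_i=1,\qquad h_i\leqslant\xi\quad\text{if }\Phi_i=0 .
\end{equation}
For $i=K$ this holds because $h_K=\varphi$.

Assume the claim for $i$. Fix $y_1,\ldots,y_{i-1}$, and let $s$ be the average of $h_i$ over the two values of $y_i$. An iteration of $\Sample(2i+1)$ ends the loop with probability at least $\xi$. This procedure returns $1$ with probability $s$ if $z_i=1$, and with probability
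\[
F:=\frac{\xi(1-s)}{\xi(1-s)+s}
\]
if $z_i=0$. An iteration of $\Sample(2i)$ therefore returns $1$ with probability $\xi F/2$, and returns $0$ with probability $s/2$. If $s\leqslant\xi$, then $F\geqslant(1-\xi)/(2-\xi)\geqslant\frac13$. In all cases, then, the iteration ends the loop with probability at least $\xi/6$, and
\[
h_{i-1}=\frac{\xi F}{\xi F+s}.
\]
If $\Phi_{i-1}=1$, then $\Phi_i=0$ for both values of $y_i$. Thus $s\leqslant\xi$, and $h_{i-1}\geqslant(\xi/3)/(\xi/3+\xi)=\frac14$. If $\Phi_{i-1}=0$, then $s\geqslant\frac18$. Thus $F\leqslant8\xi$, and $h_{i-1}\leqslant8\xi F\leqslant64\xi^2\leqslant\xi$. This proves \eqref{inv}.

An iteration of $\Sample(1)$ ends the loop with probability $h_0+\theta(1-h_0)\geqslant\theta$, and
\[
\PP(\Sample(1)=1)=\frac{h_0}{h_0+\theta(1-h_0)} .
\]
This is at least $1-3\theta$ if $\Phi_0=1$, and at most $\xi/\theta=\theta$ if $\Phi_0=0$. The sampler therefore returns $\Phi_0$ with error probability at most $\beta$. By \eqref{wald} we may take $R=\lceil6/\xi\rceil^{d}$, which has $O(K)$ binary digits. Proposition \ref{P2} completes the reduction.
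\end{proof}

\begin{remark}
The proof of Lemma \ref{L1} bounds the probability of reaching each terminal station. Clients arrive at rate $1$, and a client who reaches station $\lost$ spends on average one unit of time in its orbit. By Little's law, the stationary mean of this single queue is also at most $\varepsilon$ or at least $1-\varepsilon$, according to the value of $\Phi_0$. Mean queue lengths are thus PSPACE-hard to approximate within any fixed additive error below $\frac12$. \hfill$\Diamond$
\end{remark}

\subsection{Few time scales}\label{few}
If the number of quantifier blocks is fixed, no restoration is needed, and one time scale per block suffices. Fix $k\geqslant1$. Let $\varphi$ be a 3-CNF formula in blocks ${\bs y}_1,\ldots,{\bs y}_k$ of $K$ bits each, and put $\Phi_k:=\varphi$ and $\Phi_{j-1}:=\neg\,\exists{\bs y}_j\,\Phi_j$. For even $k$, $\Phi_0$ is the truth value of $\forall{\bs y}_1\exists{\bs y}_2\cdots\exists{\bs y}_k\,\varphi$. For odd $k$, it is that of the negation of $\exists{\bs y}_1\forall{\bs y}_2\cdots\exists{\bs y}_k\,\varphi$. In both cases, deciding $\Phi_0$ is complete for the class $\Pi_k^{\rm p}$ of the polynomial hierarchy \cite{ST,WR}.

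Define
\[
\beta_1:=\beta,\qquad\theta_j:=2^{-K-1}\beta_j,\qquad\beta_{j+1}:=\beta_j\theta_j .
\]
We use the sampler of depth $k$ with blocks ${\bs y}_1,\ldots,{\bs y}_k$ and the following rule $j$. If $b=1$, return $0$. If $b=0$, return $1$ with probability $\theta_j$, and otherwise retry.

\begin{theorem}\label{T2}
Fix $\varepsilon\in(0,\frac12)$, a rational $a\in(0,1)$ and $k\geqslant1$. For networks with at most $k$ time scales in which all stations have availability $a$, the problem $\Gap$ is both $\Sigma_k^{\rm p}$-hard and $\Pi_k^{\rm p}$-hard. In particular, it is {\rm NP}-hard and {\rm coNP}-hard when all stations have the same failure rate and the same repair rate.
\end{theorem}

\begin{proof}
We claim that $\Sample(j)$ returns $\Phi_{j-1}$ with error probability at most $\beta_j$. For $j=k+1$ there is no error. Assume the claim for $j+1$, and let $s$ be the probability that $\Sample(j+1)$ returns $1$ when ${\bs y}_j$ is uniform. An iteration of $\Sample(j)$ returns $0$ with probability $s$, and returns $1$ with probability $\theta_j(1-s)$. The sum of these is at least $\theta_j$.

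If $\Phi_{j-1}=1$, then $s\leqslant\beta_{j+1}$, and the error probability is at most $s/\theta_j\leqslant\beta_j$. If $\Phi_{j-1}=0$, then $s\geqslant2^{-K}(1-\beta_{j+1})\geqslant2^{-K-1}$, and the error probability is at most $\theta_j/s\leqslant\beta_j$. This proves the claim.

For fixed $k$, the numbers $\theta_j$ and $R:=\lceil\prod_j\theta_j^{-1}\rceil$ have $O(K)$ binary digits. Proposition \ref{P2} now gives $\Pi_k^{\rm p}$-hardness. Interchanging the two values returned by rule $1$ gives $\Sigma_k^{\rm p}$-hardness.
\end{proof}

The case $k=1$ also gives a bound on the running time. The {\it exponential time hypothesis} states that, for some $c>0$, satisfiability of 3-CNF formulas with $K$ variables cannot be decided in time $O(2^{cK})$. By the sparsification lemma \cite{IPZ}, it implies that formulas with $K$ variables and $C$ clauses cannot be decided in time $2^{o(K+C)}$.

\begin{theorem}\label{T3}
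Assume the exponential time hypothesis, and fix $\varepsilon\in(0,\frac12)$. No deterministic algorithm solves $\Gap$ in time $2^{o(N)}L^{O(1)}$. This holds even for networks with a single time scale, the availabilities being allowed to differ.
\end{theorem}

\begin{proof}
Use the sampler above with $k=1$, and the first option in Proposition \ref{P2}. The network has $N=O(K+C)$ stations, and $L$ is polynomial in $K+C$. Its loss ratio is at most $\varepsilon$ if $\varphi$ is satisfiable, and at least $1-\varepsilon$ otherwise. An algorithm as in the statement would thus decide satisfiability in time $2^{o(K+C)}$.
\end{proof}

\subsection{Retrial networks}
Without rerouting, a failure can delay a client or cause its loss, but it cannot change the client's route. The switches of Section \ref{scales} are then unavailable. The loss ratio still contains information about the number of distinct stations on the route, and we extract it by polynomial interpolation, as in \cite{VA}.

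We use two standard facts about Hamiltonian paths in directed graphs with $N$ vertices. Counting them is \#P-hard, and under the exponential time hypothesis their existence cannot be decided in time $2^{o(N)}$. See \cite{VA} and \cite[Ch.\ 14]{CY} for Hamiltonian cycles; splitting one vertex into a source and a sink turns these into paths.

\begin{proposition}\label{P3}
Consider the problem of computing the loss ratio of an open retrial network within an additive error $\zeta$, where the rational $\zeta>0$ is part of the input and is written in binary. This problem is {\rm\#P}-hard under polynomial-time Turing reductions. Under the exponential time hypothesis, it cannot be solved in time $2^{o(N)}L^{O(1)}$. Both statements hold even if all stations have the same failure rate and the same repair rate.
\end{proposition}

\begin{proof}
Take a directed graph without loops on $N\geqslant2$ vertices, and let $H$ be its number of Hamiltonian paths. Put
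\[
\varrho:=\frac1{8N^{N+1}},\qquad\zeta:=\frac{\varrho^{N-1}}{16N(2N+4)^N},\qquad\Gamma:=\frac{\zeta}{3N}.
\]
Each vertex becomes a station with time scale $\Gamma$ and availability $p$, where $p$ will be varied. Set $\mu_{nn'}=\varrho$ if $(n,n')$ is an arc and $\mu_{nn'}=0$ otherwise. Further set $\mu_{n0}=1-\sum_{n'\geqslant1}\mu_{nn'}\geqslant\frac12$ and $\lambda_n=\nu_{nn}=\nu_{n0}=1$. This retrial network is open. Write $\ell(p)$ for its loss ratio.

The intended route of the tagged client starts at a uniform vertex. At each vertex it follows each outgoing arc with probability $\varrho$, and otherwise it stops. Let $D$ be the number of distinct vertices on this route. If the statuses were frozen at their initial values, the client would be served with probability $g(p):=\EE\,p^D$. In that frozen network it would spend on average at most two units of time in service, and at most one in an orbit. The true and the frozen network agree until one of the $N$ clocks rings. Hence
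\[
|1-\ell(p)-g(p)|\leqslant3N\Gamma=\zeta .
\]

The polynomial $g$ has degree at most $N$, and its coefficient of $p^N$ is $\PP(D=N)$. Taking the $N$-th finite difference gives
\begin{equation}\label{diff}
\PP(D=N)=\frac{(N+2)^N}{N!}\sum_{j=0}^N(-1)^{N-j}\binom Nj\,g\Big(\frac{j+1}{N+2}\Big).
\end{equation}
The route begins with a Hamiltonian path with probability $H\varrho^{N-1}/N$. Any other route with $D=N$ follows at least $N$ arcs, which has probability at most $(N\varrho)^N$. Therefore
\[
0\leqslant N\varrho^{1-N}\,\PP(D=N)-H\leqslant N^{N+1}\varrho=\tfrac18 .
\]

Suppose that $\ell(p)$ is known within $\zeta$ at the $N+1$ points in \eqref{diff}. Then $g$ is known there within $2\zeta$, and $\PP(D=N)$ is known within $2\zeta(2N+4)^N$. This determines $N\varrho^{1-N}\PP(D=N)$ within $\frac18$, and rounding yields $H$. All networks used have $N$ stations, and all numbers have $O(N^2\log N)$ binary digits. Both claims follow.
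\end{proof}

\section{Discussion and concluding remarks}\label{S4}

The equations of \cite{FMP} give the exact loss ratio in time $2^{O(N)}L^{O(1)}$. Under the exponential time hypothesis, only the constant in the exponent can be improved. For retrial networks this applies to evaluation with high precision. With rerouting it applies to every fixed additive error below $\frac12$, and the approximation problem is PSPACE-hard. The networks involved are stable, they never duplicate clients, and their failures are independent.

The hard instances for $\Gap$ have rates of very different magnitudes, and some feature of this kind is needed. Let $\Lambda$ be the sum of all rates, and let $\sigma$ be the mean sojourn time of a client. Simulating one client together with the environment takes at most $\Lambda\sigma$ transitions in expectation. If $\Lambda\sigma$ is polynomially bounded, simulation therefore estimates $\ell$ within any fixed additive error in randomized polynomial time. Our results limit what acceleration techniques, such as importance sampling or the aggregation of fast states, can guarantee outside this regime. Unless ${\rm BPP}={\rm PSPACE}$, no randomized polynomial-time method works for all open networks.

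\vb

{\it Future research.} We do not know whether the loss ratio of a retrial network can be approximated within a fixed additive error in polynomial time; Proposition \ref{P3} does not exclude this. For a bounded number of time scales we have no upper bound better than PSPACE, and it is natural to ask whether $\Gap$ then lies in the polynomial hierarchy. Finally, it would be useful to know which restrictions on the routing, such as reversibility, permit efficient approximation for arbitrary rates.

\end{document}
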